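# A Log-Determinant Barrier Brings the Community Relaxation to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

One version of the community-based group graphical lasso adds a log-determinant barrier, for numerical convenience, to a semidefinite relaxation of the membership matrix. We ask what this barrier does statistically. For sparse stochastic block models with any common mean degree $d>1$, we find the exact recovery threshold of the balanced relaxation for every barrier weight down to an explicit critical one. At the critical weight it equals the Kesten–Stigum threshold, which the relaxation without a barrier is only known to approach as $d\to\infty$. At or below its threshold the estimator shows no macroscopic structure, and the optimal value has a closed-form limit. The results are stable under errors in the graph, and they extend to joint estimation of the graph and the communities from $(\log p)^5$ Gaussian observations on $p$ nodes.

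**Keywords:** community detection; graphical model; semidefinite relaxation; Bethe Hessian

## 1. Introduction

In a Gaussian graphical model the nonzero entries of the concentration matrix form a graph, and the communities of this graph are often as interesting as its edges. The community-based group graphical lasso (ComGGL) of Pircalabelu and Claeskens (2020) estimates both. It represents the communities by a positive semidefinite matrix $X$ with unit diagonal, and one of its two versions adds $-\log\det X$ to the objective. This term is offered as a computational device and plays no part in the theory of that paper. Unlike the barrier of an interior point method, however, it is never sent to zero, so it changes the estimator. We ask whether it helps or hurts the recovery of communities.

The sparse stochastic block model gives a sharp test. Let $d$ be the mean degree and $\mu$ the second largest eigenvalue of the expected adjacency matrix. Labels can be estimated better than chance, in polynomial time, above the Kesten–Stigum threshold $\mu=\sqrt d$ (Massoulié, 2014; Mossel et al., 2018; Bordenave et al., 2018; see Abbe, 2018). For two symmetric communities no method succeeds when $\mu^2\le d$ (Mossel et al., 2015). The usual semidefinite relaxation is predicted to miss this threshold at finite $d$ (Javanmard et al., 2016).

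We show that the barrier closes this gap. We parametrize its weight by $r\in(0,1)$, with larger $r$ meaning a weaker barrier. For every $r\le d^{-1/2}$, the balanced relaxation with the barrier is correlated with the communities **if and only if** $\mu>1/r$. The choice $r=d^{-1/2}$ therefore attains the Kesten–Stigum threshold for every $d>1$. The program uses the adjacency matrix as it is, with no counting of walks and no removal of nodes of high degree. It does not need the true number of communities.

Section 2 defines the model and the estimator, and Section 3 reviews related work. Section 4 explains the mechanism. Section 5 states the main results and Section 6 turns the estimator into labels. Section 7 is a discussion, and the proofs are in Appendix A.

## 2. Model and Estimation Method

The $p$ nodes have independent labels $z_a\in\{1,\dots,K\}$ with distribution $\pi$. Given the labels, each pair $a\ne b$ is joined independently with probability $W_{z_az_b}/p$, where $W$ is symmetric. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees and $J=\mathbf 1\mathbf 1^\top$. In the graphical model $A$ is hidden, and we observe $n$ Gaussian vectors with empirical covariance matrix $S$.

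For a partition $\{\mathcal C_k\}$ of the nodes, consider
$$
\begin{aligned}
\ell(\Theta,X)={}&\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda_{n1}\sum_{a\ne b}|\Theta_{ab}|+\lambda_{n2}\sum_k\Big(\sum_{a\ne b\in\mathcal C_k}\Theta_{ab}^2\Big)^{1/2}\\
&+\lambda_{n3}\operatorname{tr}(X\Theta)-\lambda_{n4}\log\det X .
\end{aligned}\tag{1}
$$
The two versions of ComGGL have $\lambda_{n4}=0$ and $\lambda_{n4}=1$. We make two changes. First, $\lambda_{n3}$ and $\lambda_{n4}$ tend to zero at the same rate, since a fixed $\lambda_{n3}$ replaces $S$ by $S+\lambda_{n3}X$ and biases the estimator of $\Theta$. Second, we add the balance constraint of Amini and Levina (2018), without which the trace term favors $X=J$ when partial correlations are positive. For a fixed working number of communities $q\ge2$, not necessarily equal to $K$, let
$$
\mathcal X=\{X\succ0:\ X_{aa}=1,\ 0\le X_{ab}\le1,\ X\mathbf 1=(p/q)\mathbf 1\}.
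$$

For fixed $\Theta$ and a fixed partition, minimizing (1) over $\mathcal X$ is a problem of the form
$$
\hat X=\arg\max_{X\in\mathcal X}\ \{\tau\operatorname{tr}(\hat AX)+\log\det X\},\tag{2}
$$
where $\tau\hat A$ is the off-diagonal part of $-(\lambda_{n3}/\lambda_{n4})\Theta$. We study (2) for a constant $\tau>0$ and an arbitrary symmetric $\hat A$ with zero diagonal. For an observed network, $\hat A=A$, it is the relaxation of Amini and Levina (2018) with a barrier of weight $1/\tau$. The maximizer exists and is unique.

It is convenient to center $X$. The map $X\mapsto R=(qX-J)/(q-1)$ sends $\mathcal X$ onto
$$
\mathcal R=\{R\succeq0:\ \ker R=\operatorname{span}(\mathbf 1),\ R_{aa}=1,\ R_{ab}\ge-1/(q-1)\}.
$$
The image $\hat R$ of $\hat X$ maximizes
$$
F(R;\hat A)=\beta\operatorname{tr}(\hat AR)+\log\det(R+J/p),\qquad \beta=\frac{q-1}{q}\,\tau=\frac{r}{1-r^2}.\tag{3}
$$
The last equality defines $r\in(0,1)$.

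## 3. A Note on Related Literature

For relaxations without a barrier, Guédon and Vershynin (2016) proved recovery at bounded degree when $\mu^2/d$ exceeds a large constant. For two symmetric communities, Montanari and Sen (2016) lowered the constant to $1+\delta$, provided $d$ is large in terms of $\delta$. The cavity calculation of Javanmard et al. (2016) puts the threshold slightly above $1$ at finite $d$. Moitra et al. (2016) showed that the robustness to monotone changes which is typical of such relaxations is in general incompatible with reaching the threshold. To our knowledge, Proposition 1 gives the first exact threshold at fixed degree for a relaxation of this type, with or without a barrier.

Convex programs that do reach the Kesten–Stigum threshold have been designed specially for robustness; see Banks et al. (2021) and Ding et al. (2021). Further robust methods are given by Mohanty et al. (2024) and Hopkins et al. (2026). We do not claim to improve on their tolerance to corruptions. Our point is that the ordinary relaxation reaches the threshold once its barrier is kept at the right weight.

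Our proofs use the Bethe Hessian of Saade et al. (2014), which ComGGL also uses, through Le and Levina (2015), to count communities. Its negative eigenvalues and eigenvectors were analyzed by Mohanty et al. (2024), by Stephan and Zhu (2024) and, for all $d>1$, by Dong and McKenzie (2026a,b). Test vectors built from the planted labels in a neighborhood appear in these papers, and Lemma 1 below is known. The closest argument to ours is that of Fan and Montanari (2017). They bound the value of the plain relaxation from above through the Ihara–Bass formula, and from below by a local Gaussian construction. Their bounds do not meet. We show that with a barrier, bounds of these two kinds meet exactly. A log-determinant relaxation was also used by Wainwright and Jordan (2006), to approximate marginals of discrete models.

For the graphical model, the labeling guarantee stated by Pircalabelu and Claeskens (2020, Proposition 4) needs $n$ of order at least $p^2$ when $K$ is fixed. Our Proposition 2 needs $n\ge(\log p)^5$, in a different model and for a weaker notion of recovery. It is a result about the joint estimator. With polylogarithmic $n$ one could also recover the graph first (Misra et al., 2020) and then use a spectral method.

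## 4. On the Barrier and the Bethe Hessian

We normalize the Bethe Hessian as
$$
H=H_r=\frac{I-rA+r^2(D-I)}{1-r^2}=I+\beta(rD-A).
$$
Let $A_\ell$ count the non-backtracking walks of length $\ell$ between nodes, with $A_0=I$, and put $G_r=\sum_{\ell=0}^Lr^\ell A_\ell$. The recursions $A^2=A_2+D$ and $AA_\ell=A_{\ell+1}+(D-I)A_{\ell-1}$, $\ell\ge2$, give
$$
H_rG_r=I+E_r,\qquad E_r=\frac{r^{L+1}}{1-r^2}\{r(D-I)A_L-A_{L+1}\}.\tag{4}
$$

On a finite tree $E_r=0$ for large $L$, so $H^{-1}$ is the correlation matrix with entries $r^{\operatorname{dist}(a,b)}$. The gradient of $\beta\operatorname{tr}(AR)+\log\det R$ at this matrix is $\beta A+H$, which is diagonal. Hence $H^{-1}$ is the maximizer among correlation matrices, an instance of covariance selection (Dempster, 1972). The Lagrange multipliers of the constraints $R_{aa}=1$ thus produce exactly the degree correction of the Bethe Hessian.

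A sparse block model is locally a tree. We prove that the tree solution remains asymptotically optimal as long as $r\mu\le1$. When $r\mu>1$ it can be improved by a term of rank one, and every improvement of order $p$ must be correlated with the labels.

## 5. Theoretical Properties

All limits are taken as $p\to\infty$. We use the following conditions.

(A) The number $K\ge2$ and the entries of $\pi$ and $W$ are fixed and positive.

(B) There is $d>1$ such that $\sum_lW_{kl}\pi_l=d$ for every $k$.

(C) The parameter $r$ in (3) is fixed and $0<r\le d^{-1/2}$.

(D) Given the graph and the labels, the observations are independent $N(0,\Theta_0^{-1})$, where $\Theta_0=I+\theta(D-A)$ for a fixed $\theta>0$, and $n\ge(\log p)^5$.

(E) $\lambda_{n1}=C_1\sqrt{\log(p)/n}$ for a sufficiently large constant $C_1$. Also $0\le\lambda_{n2}\le\lambda_{n1}/6$, $0<\lambda_{n3}\le\lambda_{n1}/6$, and $\theta\lambda_{n3}/\lambda_{n4}\to\tau$ in probability.

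Conditions (D) and (E) are needed only for the graphical model. Denote by

- $d=\mu_1>\mu_2\ge\dots\ge\mu_K$ the eigenvalues of $(W_{kl}\pi_l)$, and $\phi_1\equiv1,\phi_2,\dots,\phi_K$ corresponding eigenvectors, orthonormal in $\ell^2(\pi)$;
- $\mu=\mu_2$, $\varepsilon=r\mu-1$ and $\varepsilon_+=\max(\varepsilon,0)$;
- $f_k\in\mathbb R^p$ the vector with entries $\phi_k(z_a)$;
- $\omega(R)=p^{-2}\sum_{k\ge2}f_k^\top Rf_k$ the overlap of $R$ with the communities;
- $\rho(R)=\|R\|/p$ the normalized spectral norm;
- $\Delta=\beta p^{-1}\sum_{a,b}|\hat A_{ab}-A_{ab}|$ the error in the input;
- $h(r)=\frac d2\log(1-r^2)$ and $\Phi(r)=dr^2/(1-r^2)+h(r)$.

For $R\in\mathcal R$ the overlap equals $p^{-2}\sum_{a,b:\,z_a=z_b}R_{ab}/\pi_{z_a}$. It is thus a weighted average of $R$ over pairs in the same community. With probability tending to one, $0\le\omega(R)\le K\rho(R)$ for all $R\succeq0$.

Proposition 1 gives both sides of the threshold through one inequality.

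**Proposition 1** *Under (A) to (C) there is $c>0$, depending only on $d$, $q$ and $\min_k\pi_k$, such that*
$$
c\,\{\varepsilon_+^4+\rho(\hat R)^3\}\ \le\ \varepsilon\,\omega(\hat R)+2\Delta+o_p(1),\tag{5}
$$
*where the $o_p(1)$ term does not depend on $\hat A$. In particular, suppose that $\Delta=o_p(1)$.*

*(i) If $r\mu\le1$, then $\rho(\hat R)$, $\omega(\hat R)$ and $\|\hat X-J/q\|_F/p$ tend to zero in probability, and $F(\hat R;\hat A)/p\to\Phi(r)$ in probability.*

*(ii) If $r\mu>1$, then*
$$
\omega(\hat R)\ge c\varepsilon^3-o_p(1),\qquad \rho(\hat R)\le\sqrt{K\varepsilon/c}+o_p(1),\qquad F(\hat R;\hat A)/p\ge\Phi(r)+c\varepsilon^4-o_p(1).
$$

The endpoint $r=d^{-1/2}$ corresponds to
$$
\tau_*=\frac{q}{q-1}\cdot\frac{\sqrt d}{d-1}.
$$
With this weight, $\hat X$ is correlated with the communities if and only if $\mu>\sqrt d$. For two symmetric assortative communities this is the information-theoretic threshold. The transition is continuous, and it can be seen without the labels, since $\hat R$ has an eigenvalue of order $p$ exactly when it is informative. By (5), recovery survives a small constant times $\varepsilon^4p$ arbitrary edge changes. One may also replace $d$ in $\tau_*$ by a consistent estimator, as this only multiplies $\hat A$ by $1+o_p(1)$.

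Proposition 2 transfers these conclusions to the graphical model. Call $(\hat\Theta,\hat X)$ a *blockwise minimizer* if, for some partition held fixed in (1), $\hat\Theta$ minimizes $\ell(\cdot,\hat X)$ over $\Theta\succ0$ and $\hat X$ minimizes $\ell(\hat\Theta,\cdot)$ over $\mathcal X$. This covers all fixed points of exact alternating updates, whatever rule produces the partition.

**Proposition 2** *Under (A) to (E), uniformly over blockwise minimizers,*
$$
\sum_{a,b}|\hat\Theta_{ab}-\Theta_{0,ab}|=O_p\big(p\sqrt{\log(p)/n}\big).
$$
*Moreover $\hat X$ solves (2) with $\Delta=o_p(1)$, so conclusions (i) and (ii) of Proposition 1 hold.*

## 6. On the Estimation of the Community Labeling

Write the spectral decomposition of $\hat R$ as $\sum_{j<p}x_jx_j^\top$, with orthogonal $x_j$ of decreasing norm. Each $x_j$ lies in $[-1,1]^p$ and is orthogonal to $\mathbf 1$. Put $\hat H=I+\beta\{r\operatorname{diag}(\hat A\mathbf 1)-\hat A\}$, and let $\hat x$ be the $x_j$ that minimizes $x_j^\top\hat Hx_j$. Split the nodes into two groups by independent signs $\xi_a$ with means $\hat x_a$. Let $\bar\xi_k$ be the average sign in the true community $k$.

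Proposition 3 shows that this split achieves weak recovery: different communities are divided in different proportions.

**Proposition 3** *Assume (A) to (C) and $\varepsilon>0$. There is $c'>0$, depending only on $d$, $q$ and $\min_k\pi_k$, with the following property. If $\Delta\le c'\varepsilon^7$ with probability tending to one, then*
$$
\sum_k\pi_k\bar\xi_k=o_p(1)\qquad\text{and}\qquad\sum_k\pi_k\bar\xi_k^{\,2}\ge c'\varepsilon^6-o_p(1).
$$

For two communities of equal size, the fraction of misclassified nodes is therefore at most $\frac12-\frac12\sqrt{c'}\,\varepsilon^3+o_p(1)$, up to exchanging the two labels.

## 7. Discussion

The barrier in ComGGL acts as a statistical regularizer. Over the range (C) its weight determines the recovery threshold exactly, and a weight computed from the mean degree gives the Kesten–Stigum threshold.

Several questions remain open here. We do not determine the threshold for $\tau>\tau_*$, and we do not claim that the powers of $\varepsilon$ are sharp. The program responds only to positive eigenvalues $\mu_k$, that is, to assortative structure. Finally, we analyze exact minimizers and the rounding of Section 6. Our results do not cover the ADMM iterations or the $K$-means step of the original algorithm.

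## 8. Appendix A

### A.1. Preliminaries

We write "w.h.p." for "with probability tending to one". For a symmetric matrix $M$, let $M_-\succeq0$ be its negative part and $|M|=M+2M_-$. Call $r$ *regular* if $0<r<d^{-1/2}$ and $r\mu_k\ne1$ for all $k$. We use three known facts.

**(F1) Local law of large numbers.** Consider the random tree whose root $o$ has a label drawn from $\pi$, and in which a node with label $k$ has independent Poisson$(W_{kl}\pi_l)$ numbers of children with label $l$. A *local function* $\psi_a$ depends only on the labeled ball of fixed radius around $a$, and is bounded by a polynomial in the size of that ball. For such a function, $p^{-1}\sum_a\psi_a\to\mathbb E\psi_o$ in probability. This is local convergence in probability (van der Hofstad, 2024, Chapter 3), together with the fact that ball sizes have bounded moments of all orders.

**(F2) Non-backtracking spectrum.** Let $B$ be the non-backtracking matrix, indexed by directed edges, and let $e$ be the number of edges. Then
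$$
\det(I-tB)=(1-t^2)^{e-p}\det\{I-tA+t^2(D-I)\}
$$
(Bass, 1992). Under (A) and (B), w.h.p. $B$ has one eigenvalue $\mu_k+o(1)$ for each $k$ with $\mu_k^2>d$, and all its other eigenvalues have modulus at most $\sqrt d+o(1)$ (Bordenave et al., 2018, Theorem 4).

**(F3)** For positive definite $p\times p$ matrices, $\log\det M+\log\det N\le\operatorname{tr}(MN)-p$. This is $\log x\le x-1$ applied to the eigenvalues of $MN$.

By (B), every node of the tree has Poisson$(d)$ children, so the size $N_\ell$ of generation $\ell$ has mean $d^\ell$. For $0\le t<d^{-1/2}$ and fixed $L\ge3$, (F1) and (4) give
$$
\frac{\|G_t\|_F^2}{p}\le\frac1{1-dt^2}+o_p(1),\qquad \frac{\|E_t\|_F^2}{p}\le C(dt^2)^L+o_p(1),\tag{6}
$$
with $C$ depending only on $d$. Also $\operatorname{tr}H_t^4$ and $\operatorname{tr}G_t^4$ are $O_p(p)$, so both matrices have spectral norm $O_p(p^{1/4})$.

### A.2. Properties of the Bethe Hessian

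**Lemma 1** (Fan and Montanari, 2017; Mohanty et al., 2024) *If $r<d^{-1/2}$, then w.h.p. $H_r$ has at most $K$ negative eigenvalues. If $r$ is regular, it has at most $k_r=\#\{k:r\mu_k>1\}$.*

**Proof** The ordered eigenvalues of $H_t$ are continuous in $t$, and $H_0=I$. Each one that is negative at $r$ vanishes at some $t\in(0,r)$. If $j$ of them vanish at the same $t$, the determinant has a zero of order at least $j$ there. By (F2), the number of negative eigenvalues is at most the number of real eigenvalues of $B$ above $1/r$, counted with multiplicity. The second part of (F2) gives both bounds. ∎

Let $U$ be the $p\times K$ matrix with columns $f_k/\sqrt p$, and let $\Lambda=\operatorname{diag}(1-r\mu_k)$.

**Lemma 2** *If $r$ is regular, then $H\succeq U\Lambda U^\top-o_p(1)I$. For every $r$ satisfying (C), uniformly over $x\in[-1,1]^p$ orthogonal to $\mathbf 1$,*
$$
-x^\top Hx/p\le\varepsilon\,\omega(xx^\top)+o_p(1).\tag{7}
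$$

**Proof** Let $r$ be regular. Constants in this proof do not depend on $L$. Put
$$
y_{k,\ell}=(A_\ell-\mu_kA_{\ell-1})f_k,\qquad w_k=f_k+\sum_{\ell=1}^Lr^\ell y_{k,\ell}.
$$
Applying (4) with $L$ and with $L-1$ gives
$$
Hw_k=(1-r\mu_k)f_k+\frac{r^{L+1}}{1-r^2}\{r(D-I)y_{k,L}-y_{k,L+1}\}.
$$
On the tree, $(A_\ell f_k)_o$ is the sum of $\phi_k$ over generation $\ell$. Given the earlier generations and their labels, $(y_{k,\ell})_o$ has mean zero and variance at most $dN_{\ell-1}\max_l\phi_k(l)^2$.

Let $V$ have columns $w_k/\sqrt p$, and put $\delta=(dr^2)^{L/2}$. By (F1), w.h.p.
$$
\|V\|\le C,\qquad \|V^\top U-I\|\le\delta,\qquad\|HV-U\Lambda\|\le C\delta .
$$
Hence $Q=V^\top HV=\Lambda+O(\delta)$. For large $L$, the matrix $Q$ is invertible and has exactly $k_r$ negative eigenvalues.

For $x\in\mathbb R^p$, the vector $x'=x-VQ^{-1}V^\top Hx$ satisfies $V^\top Hx'=0$. If $x'^\top Hx'<0$, then $H$ would be negative definite on a space of dimension $k_r+1$, contrary to Lemma 1. So $x'^\top Hx'\ge0$ for all $x$, which says that
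$$
H\succeq HVQ^{-1}V^\top H=U\Lambda U^\top+O(\delta),
$$
with the error in spectral norm. Since $L$ is arbitrary, the first claim follows.

For regular $r$ this implies (7), because $f_1=\mathbf 1$ and $r\mu_k-1\le\varepsilon$ for $k\ge2$. Regular values are dense in $(0,d^{-1/2}]$, and on this interval w.h.p.
$$
\sum_{a,b}|(H_r-H_s)_{ab}|\le C|r-s|\,p.\tag{8}
$$
This extends (7) to all $r$ satisfying (C). ∎

**Lemma 3** *Let $r<d^{-1/2}$ and $\eta>0$. For all sufficiently large fixed $L$, w.h.p. $\operatorname{tr}(G_r)_-\le\eta p$ and*
$$
\log\det(|H_r|+\eta I)\ge-p\{h(r)+\eta\},\qquad\log\det(|G_r|+\eta I)\ge p\{h(r)-\eta\}.
$$

**Proof** Write $o_L(1)$ for a term that tends to zero in probability when first $p\to\infty$ and then $L\to\infty$. Fix $s,t\in[0,r]$ and $\gamma\in(0,1)$, and put
$$
a(t)=p^{-1}\log\det(|H_t|+\gamma I),\qquad b(t)=p^{-1}\log\det(|G_t|+\gamma I).
$$

*Step 1: the negative parts are negligible.* Let the $j$ columns of $O$ be an orthonormal basis of the negative eigenspace of $G_t$. By (4),
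$$
I+O^\top E_tO=(O^\top H_tO)(O^\top G_tO).
$$
The second factor is negative definite, and the first has at most $K$ negative eigenvalues. By Sylvester's law of inertia, the product has real eigenvalues, at most $K$ of them positive. So $O^\top E_tO$ has at least $j-K$ eigenvalues that are at most $-1$. Therefore $j\le K+\|E_t\|_F^2$, and $j/p=o_L(1)$ by (6).

The Cauchy–Schwarz inequality now gives
$$
\operatorname{tr}(G_t)_-\le\sqrt j\,\|G_t\|_F,\qquad|\operatorname{tr}\{H_s(G_t)_-\}|\le(j\operatorname{tr}H_s^4)^{1/4}\|G_t\|_F,
$$
and $\operatorname{tr}\{(H_s)_-|G_t|\}\le(K\operatorname{tr}H_s^4)^{1/4}\|G_t\|_F$. All three bounds are $p\,o_L(1)$. The first proves the claim about the trace.

*Step 2: an upper bound.* By (F1), $\operatorname{tr}(H_sG_t)/p\to1+\kappa(s,t)$, where $\kappa(s,t)=d\,s(s-t)/(1-s^2)$. By (F3) and Step 1,
$$
a(s)+b(t)\le\kappa(s,t)+C\gamma+o_L(1),\tag{9}
$$
where $C$ depends only on $d$ and $r$.

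*Step 3: a lower bound.* Fix $\delta\in(0,1)$. For large $L$, w.h.p. $\|E_t\|_F^2\le\delta^3p$, so at most $\delta p$ singular values of $E_t$ exceed $\delta$. Hence the largest $m=p-\lfloor\delta p\rfloor$ singular values $\sigma_i$ of $H_tG_t$ are at least $1-\delta$. Horn's inequality states that
$$
\prod_{i\le m}\sigma_i(H_tG_t)\le\prod_{i\le m}\sigma_i(H_t)\,\sigma_i(G_t).
$$
Each remaining factor in the two determinants is at least $\gamma$. So $a(t)+b(t)\ge\log(1-\delta)+2\delta\log\gamma$. Since $\delta$ is arbitrary,
$$
a(t)+b(t)\ge-o_L(1).\tag{10}
$$

*Step 4: summation.* Let $t_i=ir/N$ for $0\le i\le N$. Up to errors $C\gamma+o_L(1)$, inequalities (9) and (10) give
$$
a(t_{i+1})-a(t_i)\ge-\kappa(t_i,t_{i+1}),\qquad b(t_{i+1})-b(t_i)\ge-\kappa(t_{i+1},t_i).
$$
Summed over $i$, the right sides are Riemann sums that converge to $-h(r)$ and $h(r)$, respectively. Also $a(0)=b(0)\ge0$. Choose $N$ large, then $\gamma\le\eta$ small, and then $L$ large. ∎

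### A.3. An Upper Bound on the Objective

Let $\mathcal R'$ be the set of $R\succeq0$ with $\ker R=\operatorname{span}(\mathbf 1)$ and all $R_{aa}\le1$. For $R\in\mathcal R'$ define
$$
\Psi(R)=p^{-1}\{\log\det(R+J/p)-\operatorname{tr}(HR)\}+1-h(r).
$$
If $R$ has unit diagonal, then $\beta\operatorname{tr}(AR)=\operatorname{tr}H-\operatorname{tr}(HR)$. Since $\operatorname{tr}H/p\to1+d\beta r$, we have, uniformly on $\mathcal R$,
$$
F(R;A)/p=\Phi(r)+\Psi(R)+o_p(1).\tag{11}
$$

The following elementary bounds will be used twice. Let $\alpha\in(0,1]$, $s=(1-\alpha)r$ and $\nu=1/(1-ds^2)$. Because $dr^2\le1$,
$$
\nu\le\frac1\alpha,\qquad\frac{(r-s)^2d\nu}{1-r^2}\le\frac{\alpha d}{d-1}.\tag{12}
$$

**Lemma 4** *Under (C) there is $c_0>0$, depending only on $d$, such that uniformly over $R\in\mathcal R'$,*
$$
\Psi(R)\le\varepsilon\,\omega(R)-c_0(1-\operatorname{tr}R/p)^3+o_p(1).
$$

**Proof** By (8) it suffices to treat regular $r$. Fix $\zeta\in(0,1]$ and $\eta\in(0,\zeta/2)$, and put
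$$
H'=H-U\Lambda U^\top+2\eta I .
$$
By Lemma 2, w.h.p. $H'\succeq\eta I$. By Lemma 1, $H'$ differs from $|H|+2\eta I$ by a matrix of rank at most $2K$. W.h.p. both matrices have their spectrum in $[\eta,p]$, so by interlacing their log-determinants differ by $O(\log p)$. Lemma 3 gives
$$
\log\det H'\ge-p\{h(r)+\eta+o_p(1)\}.\tag{13}
$$

Next take $\alpha=\sqrt\zeta$ in (12). Expanding $\|M^{-1/2}-M^{1/2}G_s\|_F^2\ge0$ for $M=H'+\zeta I$ shows that
$$
\operatorname{tr}(H'+\zeta I)^{-1}\ge2\operatorname{tr}G_s-\operatorname{tr}\{G_s(H'+\zeta I)G_s\}.
$$
Here $\operatorname{tr}G_s/p\to1$, and $U\Lambda U^\top$ contributes $O_p(\|G_s\|^2)=o_p(p)$. On a rooted tree, every finitely supported $g$ satisfies
$$
g^\top Hg=g_o^2+\frac1{1-r^2}\sum_{v\ne o}(g_v-rg_{\operatorname{parent}(v)})^2 .
$$
Apply this to the column of $G_s$ at the root, whose entries are $s^\ell$ in generation $\ell\le L$. By (F1), $\operatorname{tr}(G_sHG_s)/p$ tends to $1+(r-s)^2d\nu/(1-r^2)$ when $p\to\infty$ and then $L\to\infty$. With (6) and (12) we obtain, w.h.p.,
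$$
\operatorname{tr}(H'+\zeta I)^{-1}\ge p(1-C_0\sqrt\zeta),\qquad C_0=3+d/(d-1).
$$
By concavity of $\log\det$,
$$
\log\det(H'+\zeta I)\ge\log\det H'+p\zeta(1-C_0\sqrt\zeta).\tag{14}
$$

Now apply (F3) to $H'+\zeta I$ and $R+J/p$. The term $J/p$ contributes $o_p(p)$ to the trace, and
$$
\operatorname{tr}(H'R)\le\operatorname{tr}(HR)+\varepsilon p\,\omega(R)+2\eta p.
$$
Use (13) and (14), and let $\eta\downarrow0$. Uniformly in $R$,
$$
\Psi(R)\le\varepsilon\,\omega(R)-\zeta(1-\operatorname{tr}R/p)+C_0\zeta^{3/2}+o_p(1).
$$
The explicit terms are Lipschitz in $\zeta$, so a finite grid makes this bound uniform over $\zeta\in[0,1]$. Choosing $\sqrt\zeta=(1-\operatorname{tr}R/p)/(2C_0)$ proves the lemma with $c_0=1/(8C_0^2)$. ∎

### A.4. A Lower Bound on the Objective

Call a local function $m$ *admissible* if $|m|\le1/(2\sqrt q)$ and $\mathbb Em_o=0$. Writing $b\sim o$ for the neighbors of the root, define
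$$
\Gamma(m)=\mathbb E\log(1-m_o^2)+\beta\,\mathbb E\sum_{b\sim o}\Big[m_om_b+r\Big\{\sqrt{(1-m_o^2)(1-m_b^2)}-1\Big\}\Big].
$$

**Lemma 5** *Under (C), every admissible $m$ satisfies $\max_{R\in\mathcal R}F(R;A)/p\ge\Phi(r)+\Gamma(m)-o_p(1)$.*

**Proof** The left side is w.h.p. $2d$-Lipschitz in $\beta$, and $\Phi+\Gamma$ is continuous in $r$. We may therefore assume $r<d^{-1/2}$. Fix $\eta\in(0,1/(8q))$, take $L$ from Lemma 3 applied with $\eta^3$, and write $G=G_r$. Constants below do not depend on $\eta$ or $L$.

*Step 1: the tree solution.* Put $G'=|G|+\eta I=G+2G_-+\eta I$. Call a node $a$ good if $G_{aa}=1$ and $(G_-)_{aa}\le\eta$. By (F1) and Lemma 3, w.h.p. at most $2\eta^2p$ nodes are bad. By Cauchy–Schwarz, the sum of their degrees and the sum of their entries $G'_{aa}$ are both at most $C\eta p$.

Let $\bar G$ be block diagonal, equal to $G'$ on the good nodes and to the identity on the bad nodes. The inequalities of Fischer and Hadamard give
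$$
\log\det\bar G\ge\log\det G'-\sum_{a\text{ bad}}\log G'_{aa}\ge p\{h(r)-C\eta\}.
$$
The matrix $G$ has nonnegative entries, and $|(G_-)_{ab}|\le\eta$ for good $a,b$ because $G_-\succeq0$. Thus $\bar G_{aa}\le1+3\eta$ and $\bar G_{ab}\ge-2\eta$ for all $a,b$. On edges between good nodes, $\bar G_{ab}\ge r-2\eta$.

*Step 2: a term of rank one.* Let $T=\operatorname{diag}(\sqrt{1-m_a^2})$ and
$$
R_0=(1-4\eta)(T\bar GT+mm^\top)\succ0 .
$$
Its diagonal entries are at most $1-\eta$, and all its entries are at least $-1/(2q)$. Also
$$
\log\det R_0\ge p\log(1-4\eta)+\sum_a\log(1-m_a^2)+\log\det\bar G.
$$
By Step 1 and (F1), w.h.p.
$$
\beta\operatorname{tr}(AR_0)+\log\det R_0\ge p\{\Phi(r)+\Gamma(m)-C\eta\}.\tag{15}
$$

*Step 3: exact feasibility.* We have $\mathbf 1^\top R_0\mathbf 1\le p\|\bar G\|_F+(\mathbf 1^\top m)^2=o_p(p^2)$. Since $R_0\succeq0$, Cauchy–Schwarz gives $\max_a|(R_0\mathbf 1)_a|=o_p(p)$. With $P=I-J/p$, the entries of $PR_0P-R_0$ are therefore uniformly $o_p(1)$. So w.h.p. $v_a=1-(PR_0P)_{aa}\in[\eta/2,1]$ for all $a$.

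The linear system $(1-2/p)u_a+p^{-2}\sum_bu_b=v_a$ has a solution $u_a=v_a+O(1/p)>0$. Put
$$
R=P\{R_0+\operatorname{diag}(u)\}P.
$$
This matrix has unit diagonal and kernel $\operatorname{span}(\mathbf 1)$. Its off-diagonal entries differ from those of $R_0$ by $o_p(1)$ uniformly, so w.h.p. $R\in\mathcal R$. By Cauchy interlacing,
$$
\log\det(R+J/p)\ge\log\det\{R_0+\operatorname{diag}(u)\}-\log(2p)\ge\log\det R_0-\log(2p).
$$
Combine this with (15) and let $\eta\downarrow0$. ∎

**Lemma 6** *Under (C) there is an admissible $m$ with $\Gamma(m)\ge c_1\varepsilon_+^4$, where $c_1>0$ depends only on $d$, $q$ and $\min_k\pi_k$.*

**Proof** If $\varepsilon\le0$, take $m=0$. Suppose $\varepsilon>0$, and note that $\varepsilon<\sqrt d$ and $\beta\le\sqrt d/(d-1)$. Constants in this proof depend only on $d$, $q$ and $\min_k\pi_k$.

*Step 1: reduction to a quadratic form.* For local functions put
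$$
\mathcal Q(x,y)=\mathbb E\,x_o(Hy)_o,\qquad\|x\|_j=\{\mathbb E(1+D_{oo})|x_o|^j\}^{1/j}.
$$
By (F1), the roles of $o$ and $b$ can be exchanged in $\mathbb E\sum_{b\sim o}$. So $\mathcal Q$ is symmetric, and Hölder's inequality gives $|\mathcal Q(x,y)|\le C\|x\|_{4/3}\|y\|_4$. For real numbers $|x|,|y|\le1/2$,
$$
\log(1-x^2)\ge-x^2-x^4,\qquad\sqrt{(1-x^2)(1-y^2)}\ge1-\tfrac12(x^2+y^2)-\tfrac12(x^4+y^4).
$$
Hence every admissible $m$ satisfies
$$
\Gamma(m)\ge-\mathcal Q(m,m)-C\|m\|_4^4.\tag{16}
$$

*Step 2: a negative direction.* In (12) take $\alpha=\varepsilon(d-1)/(2d^{3/2})<1/2$. Let $\phi=\phi_2$ and
$$
w=f_2+\sum_{\ell=1}^Ls^\ell(A_\ell-\mu A_{\ell-1})f_2 .
$$
Let $u_L$ be the value of $w$ at the root of the tree. As in Lemma 2, $(u_L)$ is a martingale with $u_0=\phi(z_o)$. It satisfies
$$
u_L=(1-s\mu)\phi(z_o)+s\sum_{b\sim o}u_{L-1}^{(b)},\tag{17}
$$
where $u^{(b)}$ is computed in the subtree of $b$.

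Given $z_o=k$, the sum in (17) is compound Poisson. So for $j\ge2$ the $j$th conditional cumulant of $u_L$ is
$$
s^j\sum_lW_{kl}\pi_l\,\mathbb E(u_{L-1}^j\mid z_o=l).
$$
For $j=2$ this gives $\mathbb Eu_L^2=1+ds^2\,\mathbb Eu_{L-1}^2\to\nu$, and also $\mathbb E(u_L^2\mid z_o)\le\nu\max_k\phi(k)^2$. Let $M_L=\max_k\mathbb E(u_L^4\mid z_o=k)^{1/4}$. The fourth central moment is the fourth cumulant plus three times the squared variance. Since $s^4d\le1/d$,
$$
M_L\le C\sqrt\nu+d^{-1/4}M_{L-1}.
$$
Thus $M_L\le C\sqrt\nu$ for all $L$, and $u_L$ converges in $L^4$.

Take two trees that are independent given their root labels $(z,z')$, where $\mathbb P(z=k,z'=l)=\pi_k\pi_lW_{kl}/d$. Both labels have distribution $\pi$, and $\mathbb E\phi(z)\phi(z')=\mu/d$. By (17) and the Mecke formula for Poisson processes, for every polynomial $\psi$,
$$
\mathbb E\sum_{b\sim o}\psi(w_o,w_b)=d\,\mathbb E\,\psi(u_L+su'_{L-1},\,u'_L+su_{L-1}).
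$$
It follows that $\|w\|_4^4\le C\nu^2\le C/\varepsilon^2$. It also follows that, as $L\to\infty$,
$$
\begin{aligned}
\mathcal Q(w,w)\to{}&\ \nu+d\beta r\Big\{(1+s^2)\nu+\frac{2s\mu}d\Big\}-d\beta\Big\{2s\nu+\frac{(1+s^2)\mu}d\Big\}\\
={}&\ 1-r\mu+\frac{(r-s)^2(d\nu-r\mu)}{1-r^2}.
\end{aligned}
$$
By (12) the limit is at most $-\varepsilon+\varepsilon/(2\sqrt d)$. Fix $L$ so that $\mathcal Q(w,w)\le-\varepsilon/2$.

*Step 3: truncation.* Let $y=tw$ with $t>0$. Let $g$ clip a real number at $\pm1/(4\sqrt q)$, and put $m=g(y)-\mathbb Eg(y_o)$. Then $m$ is admissible. Since $\mathbb Ey_o=0$ and $|g(y)-y|\le C\min(|y|,|y|^3)$,
$$
\|m\|_4\le C\|y\|_4,\qquad\|m-y\|_{4/3}\le C\|y\|_4^3.
$$
Hence $\mathcal Q(m,m)-\mathcal Q(y,y)=\mathcal Q(m-y,m+y)\le C\|y\|_4^4$. By (16),
$$
\Gamma(m)\ge t^2\varepsilon/2-C't^4/\varepsilon^2 .
$$
The choice $t^2=\varepsilon^3/(4C')$ gives $\Gamma(m)\ge\varepsilon^4/(16C')$. ∎

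### A.5. Proofs of the Propositions

**Proof of Proposition 1** All entries of $R\in\mathcal R$ lie in $[-1,1]$, so $|F(R;\hat A)-F(R;A)|\le p\Delta$. The optimality of $\hat R$, Lemmas 5 and 6, and (11) give
$$
\Psi(\hat R)\ge c_1\varepsilon_+^4-2\Delta-o_p(1).\tag{18}
$$

Use the decomposition of Section 6. For a fixed $k\ge1$, put
$$
R_k=\hat R-(1-1/p)\sum_{j\le k}x_jx_j^\top .
$$
This divides the $k$ largest eigenvalues by $p$. So $R_k\in\mathcal R'$ and
$$
\Psi(\hat R)=\Psi(R_k)-p^{-1}\sum_{j\le k}x_j^\top Hx_j+o_p(1).\tag{19}
$$
Take $k=1$, so that $1-\operatorname{tr}R_1/p=(1-1/p)\rho(\hat R)$. Apply Lemma 4 to $R_1$ and (7) to $x_1$. Since $\omega$ is linear,
$$
\Psi(\hat R)\le\varepsilon\,\omega(\hat R)-c_0\rho(\hat R)^3+o_p(1).\tag{20}
$$
Inequalities (18) and (20) prove (5) with $c=\min(c_0,c_1)$. All error terms are uniform in $\hat A$.

The claims about $\rho$ and $\omega$ follow from (5) and $0\le\omega\le K\rho$. The claims about $F$ follow from (11), (18) and (20). Finally,
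$$
\|\hat X-J/q\|_F^2\le\|\hat R\|_F^2\le\|\hat R\|\operatorname{tr}\hat R=p^2\rho(\hat R).\qquad∎
$$

**Proof of Proposition 2** We start from the usual basic inequality for penalized likelihood, as in Rothman et al. (2008). Write $\lambda=\lambda_{n1}$, $\Sigma_0=\Theta_0^{-1}$ and $\Xi=\hat\Theta-\Theta_0$. Let $|\cdot|_1$ be the entrywise $\ell_1$ norm and $\mathcal S$ the support of $\Theta_0$, including the diagonal.

Since $\Sigma_0\preceq I$, Bernstein's inequality and a union bound give $\max_{a,b}|S_{ab}-\Sigma_{0,ab}|\le\lambda/6$ w.h.p. The entries of $\lambda_{n3}\hat X$ are at most $\lambda/6$. For every partition, the group penalty is $(\lambda/6)$-Lipschitz in $|\cdot|_1$. So $\ell(\hat\Theta,\hat X)\le\ell(\Theta_0,\hat X)$ implies
$$
\operatorname{tr}M-p-\log\det M+\frac\lambda2|\Xi|_1\le2\lambda|\Xi_{\mathcal S}|_1,\qquad M=\Sigma_0^{1/2}\hat\Theta\,\Sigma_0^{1/2}.
$$

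Let $\Omega$ hold the signs of $\Xi$ on $\mathcal S$ and zeros elsewhere, and put $N=2\lambda\Theta_0^{1/2}\Omega\,\Theta_0^{1/2}$. The right side above equals $\operatorname{tr}\{N(M-I)\}$. The maximum degree is $o_p(\log p)$, and $\lambda\le C_1(\log p)^{-2}$ by (D). Hence w.h.p. $\|N\|\le1/2$ for every sign pattern. Applying (F3) to $I-N$ and $M$ gives
$$
\frac\lambda2|\Xi|_1\le-\log\det(I-N)-\operatorname{tr}N\le\|N\|_F^2\le C\lambda^2\operatorname{tr}\{(I+D+A)^4\}.
$$
The last trace is $O_p(p)$ by (F1), so $|\Xi|_1=O_p(\lambda p)$.

The matrix $\hat X$ solves (2) with $\hat A_{ab}=-\lambda_{n3}\hat\Theta_{ab}/(\tau\lambda_{n4})$ for $a\ne b$. Condition (E), the bound on $|\Xi|_1$ and $|A|_1=O_p(p)$ give $\Delta=o_p(1)$. ∎

**Proof of Proposition 3** Take $k=\lceil4K/(c_1\varepsilon^3)\rceil$ in (19). Since $\varepsilon<\sqrt d$ and $K\le1/\min_l\pi_l$, we have $k\le C/\varepsilon^3$, and for small $c'$ also $\Delta\le c_1\varepsilon^4/8$ w.h.p.

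For large $p$ we have $\|R_k\|\le p/k$, so Lemma 4 gives
$$
\Psi(R_k)\le\varepsilon K/k+o_p(1)\le c_1\varepsilon^4/4+o_p(1).
$$
By (18) and (19), w.h.p. $\sum_{j\le k}x_j^\top Hx_j\le-c_1\varepsilon^4p/3$. So some $j$ satisfies $x_j^\top Hx_j\le-c_2\varepsilon^7p$, where $c_2=c_1/(3C)$.

For $x\in[-1,1]^p$ we have $|x^\top(\hat H-H)x|\le2p\Delta$. If $c'\le c_2/8$, the choice of $\hat x$ therefore gives $\hat x^\top H\hat x\le-c_2\varepsilon^7p/2$. By (7),
$$
\omega(\hat x\hat x^\top)\ge c_2\varepsilon^6/2-o_p(1).
$$

Chebyshev's inequality gives $f_l^\top(\xi-\hat x)=O_p(\sqrt p)$ for each $l$. For $l=1$ this proves the first claim, because $\mathbf 1^\top\hat x=0$. The second claim follows from
$$
\sum_l\pi_l\bar\xi_l^{\,2}=p^{-2}\sum_{l=1}^K(f_l^\top\xi)^2+o_p(1)=\omega(\hat x\hat x^\top)+o_p(1).\qquad∎
$$
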